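# One Inequality for the Local and Semi-Local Convergence of Steffensen-Type Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Behl, Argyros and Alansari gave a local and a semi-local convergence theorem for two-step Steffensen-type methods in a Banach space. Both assume generalized continuity of the divided differences and a bound on the second step, and the semi-local theorem also assumes a bounded majorizing sequence. We derive both theorems, with the same radius, majorizing sequence and error bounds, from one elementary inequality. It compares the residual at an arbitrary point with the distance from that point to the Steffensen iterate. In the semi-local statement we delete a contradictory hypothesis, take another in the form that the original proof uses, and allow for termination on the boundary of the ball. Examples show that the last two adjustments are necessary.

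**Keywords:** Steffensen-type method; divided difference; residual; majorizing sequence; Banach space

**MSC:** 65J15; 47J25; 49M15

## 1. Introduction

Many differential and integral problems lead to an equation

$$G(x)=0, \tag{1}$$

where $G$ maps a subset $\mathbb D$ of a Banach space $\mathbb E$ into $\mathbb E$. Newton's method for (1) needs the derivative of $G$. Steffensen's method uses instead a divided difference, that is, a family of bounded linear operators on $\mathbb E$ satisfying

$$[x,z;G](x-z)=G(x)-G(z),\qquad x,z\in\mathbb D. \tag{2}$$

Write

$$u(x)=x+G(x),\qquad A(x)=[u(x),x;G],\qquad S(x)=x-A(x)^{-1}G(x).$$

We consider the methods

$$y_n=S(x_n),\qquad x_{n+1}=T(x_n), \tag{3}$$

where $T(x)$ is a correction of $S(x)$. With $y=S(x)$, $A=A(x)$, $K=[y,x;G]$ and $L=[u(x),y;G]$, the examples discussed in [1] have the form $T(x)=y-WG(y)$.

- **Special case 1** [2]: $W=(K+L-A)^{-1}$.
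- **Special case 2** [3]: $W=\big(3I-A^{-1}(K+L)\big)A^{-1}$.
- **Special case 3** [4]: $W=K^{-1}AL^{-1}$.

The main results of Behl, Argyros and Alansari [1] are a local theorem (their Theorem 1) and a semi-local theorem (their Theorem 2) for method (3). We prove both. The proofs in [1], which are the only earlier ones known to us, have the following features.

- $(L_1)$ The local proof rests on an identity for the error, and the semi-local proof on a separate identity for the residual.
- $(L_2)$ Each identity is combined with a bound for the norm of an inverse. A further operator is inverted to obtain uniqueness.
- $(L_3)$ Each proof carries three assertions through an induction.

These are replaced as follows.

- $(L_1)'$ Lemma 1 alone gives the error bound, the residual bound and the step bound.
- $(L_2)'$ Neither proof estimates the norm of an inverse. Invertibility is checked once, to define $S$.
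- $(L_3)'$ The local estimate is proved at a single point. The semi-local induction step reduces to one chain of inequalities, (10).

The ingredients are classical, and our contribution is the reduction to one inequality. The conditions and the scalar recurrence come from [1]. Induction along a majorizing sequence, also used in [1], is Kantorovich's technique as presented by Ortega [5]; see also [6]. The closest simplification we know is that of Ferreira and Svaiter [7] for Newton's method with a Lipschitz derivative. They also work with the linearization error, and estimate the inverse, the residual and the distance to a zero separately. Comparing a residual with the distance to a *solution* is standard for inexact Newton methods [8]. Lemma 1 makes this comparison with the zero of the *affine model*, which is available before any solution is known.

The printed semi-local statement in [1] needs three repairs, which are described in Remark 2.

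Throughout, $U(x,r)$ and $U[x,r]$ are the open and closed balls, and $P$ is a fixed bounded linear operator on $\mathbb E$ with bounded inverse. The scalar functions $\Delta,\phi_0,\phi,h_2,v,\psi_0,\psi,\psi_1$ are nonnegative, continuous and nondecreasing in each argument.

## 2. Convergence Analysis I: Local

For $x,u(x),z\in\mathbb D$, define the linearization error

$$R(x,z)=\big\|P^{-1}\big(G(z)-G(x)-A(x)(z-x)\big)\big\|.$$

Note that $R(x,x)=0$.

**Lemma 1.** *Let $x,u(x)\in\mathbb D$ and $\|P^{-1}(A(x)-P)\|\le q<1$. Then $y=S(x)$ exists, and every $z\in\mathbb D$ satisfies*

$$\Big|\,\|P^{-1}G(z)\|-\|z-y\|\,\Big|\le q\|z-y\|+R(x,z). \tag{4}$$

**Proof.** Put $A=A(x)$. The Neumann series inverts $P^{-1}A$, so $y$ exists. Since $G(x)+A(z-x)=A(z-y)$,

$$P^{-1}G(z)-(z-y)=P^{-1}(A-P)(z-y)+P^{-1}\big(G(z)-G(x)-A(z-x)\big).$$

The triangle inequality gives (4). □

Let $x^*\in\mathbb D$ solve (1), and let $s>0$. Assume:

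$(A_1)$ For $0\le t<s$,

$$\phi_0(t,\Delta(t))<1,\qquad h_1(t):=\frac{\phi(t,\Delta(t))}{1-\phi_0(t,\Delta(t))}<1,\qquad h_2(t)<1.$$

$(A_2)$ $U[x^*,\max\{s,\Delta(s)\}]\subset\mathbb D$.

$(A_3)$ For $x\in U(x^*,s)$, the distances $t=\|x-x^*\|$ and $\tau=\|u(x)-x^*\|$ satisfy $\tau\le\Delta(t)$, and

$$\|P^{-1}(A(x)-P)\|\le\phi_0(t,\tau),\qquad \|P^{-1}(A(x)-[x,x^*;G])\|\le\phi(t,\tau).$$

$(A_4)$ For the same $x$ and $t$, $\|T(x)-x^*\|\le h_2(t)\,t$.

$(A_5)$ For some $s_3\ge s$ with $v(s_3)<1$, and all $x\in\mathbb D_1:=\mathbb D\cap U[x^*,s_3]$,

$$\|P^{-1}([x,x^*;G]-P)\|\le v(\|x-x^*\|).$$

**Theorem 1.** *Under $(A_1)$–$(A_5)$, for every $x_0\in U(x^*,s)$, method (3) is well defined, stays in $U(x^*,s)$ and converges to $x^*$. With $t_n=\|x_n-x^*\|$,*

$$\|y_n-x^*\|\le h_1(t_n)t_n\le t_n<s,\qquad t_{n+1}\le h_2(t_n)t_n\le t_n. \tag{5}$$

*Equation (1) has no other solution in $\mathbb D_1$.*

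**Proof.** Let $t=\|x-x^*\|<s$. By $(A_1)$–$(A_3)$, Lemma 1 applies at $x$ with $q=\phi_0(t,\Delta(t))$. Taking $z=x^*$ and using (2), we get

$$(1-q)\|S(x)-x^*\|\le R(x,x^*)\le\phi(t,\Delta(t))\,t.$$

Thus $\|S(x)-x^*\|\le h_1(t)t$. By $(A_4)$ and $(A_1)$, $T$ maps $U(x^*,s)$ into itself without increasing the distance to $x^*$. This gives (5), and hence $t_n\le h_2(t_0)^nt_0\to0$.

If $w\in\mathbb D_1$ solves (1), then $[w,x^*;G](w-x^*)=0$. Therefore

$$\|w-x^*\|=\|P^{-1}([w,x^*;G]-P)(w-x^*)\|\le v(s_3)\|w-x^*\|,$$

and $w=x^*$. □

**Remark 1.** Conditions $(H_1)$–$(H_9)$ of [1] imply ours with the same radius $s$. A nondecreasing function is less than $1$ to the left of the smallest positive point where it equals $1$, so $(H_1)$–$(H_3)$ give $(A_1)$. Next, $(H_7)$ gives $(A_2)$, $(H_4)$ and $(H_5)$ give $(A_3)$, $(H_6)$ gives $(A_4)$, and $(H_8)$ and $(H_9)$ give $(A_5)$. In particular, the bound on $T$ is a hypothesis in [1] as well.

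## 3. Convergence Analysis II: Semi-Local

No solution is now assumed to exist. Fix $x_0\in\mathbb D$, $a_0=0$, $b_0\ge0$ and numbers $\xi_n\ge0$. With $q_n=\psi_0(a_n,\Delta(a_n))$, the majorizing recurrence of [1] is

$$\begin{aligned}
a_{n+1}&=b_n+\xi_n,\\
\gamma_{n+1}&=(1+q_n)\xi_n+\psi(a_n,a_{n+1},\Delta(a_n))(a_{n+1}-a_n),\\
b_{n+1}&=a_{n+1}+\frac{\gamma_{n+1}}{1-q_{n+1}}.
\end{aligned}\tag{6}$$

Assume:

$(B_1)$ For some $\bar a$ and all $n$, $q_n<1$ and $a_n\le\bar a$.

Then (6) gives $a_n\le b_n\le a_{n+1}$, so $a_n$ increases to a limit $a^*\le\bar a$. Writing now $t=\|x-x_0\|$ and $\tau=\|u(x)-x_0\|$, assume also:

$(B_2)$ $U[x_0,\max\{a^*,\Delta(a^*)\}]\subset\mathbb D$, and $G$ is continuous on $U[x_0,a^*]$.

$(B_3)$ For $x\in U[x_0,a^*]$, we have $\tau\le\Delta(t)$ and $\|P^{-1}(A(x)-P)\|\le\psi_0(t,\tau)$. The point $y_0$, which then exists by Lemma 1, satisfies $\|y_0-x_0\|\le b_0$.

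$(B_4)$ For $x,z\in U(x_0,a^*)$,

$$\|P^{-1}([z,x;G]-A(x))\|\le\psi(t,\|z-x_0\|,\tau).$$

$(B_5)$ $T(x_n)$ is defined and $\|T(x_n)-y_n\|\le\xi_n$ whenever $x_n,y_n$ exist and satisfy

$$\|x_n-x_0\|\le a_n,\qquad \|y_n-x_n\|\le b_n-a_n. \tag{7}$$

**Theorem 2.** *Under $(B_1)$–$(B_5)$, method (3) is well defined, and (7) and $\|x_{n+1}-y_n\|\le a_{n+1}-b_n$ hold for all $n$. The iterates converge to a solution $x^*\in U[x_0,a^*]$ of (1), and*

$$\|x^*-x_n\|\le a^*-a_n.$$

*In particular, $x_n\in U(x_0,a^*)$ if $a_n<a^*$, and $x_n=x^*$ otherwise.*

**Proof.** By (2) and $(B_4)$, for $x,z\in U(x_0,a^*)$,

$$R(x,z)\le\psi(t,\|z-x_0\|,\tau)\|z-x\|. \tag{8}$$

By continuity, (8) extends to $z\in U[x_0,a^*]$. By $(B_1)$–$(B_3)$, Lemma 1 applies at $x_n$ with $q=q_n$ whenever $\|x_n-x_0\|\le a_n$.

We prove (7) by induction. For $n=0$ it holds by $(B_3)$. If it holds for $n$, then $(B_5)$ gives

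$$\|x_{n+1}-y_n\|\le\xi_n=a_{n+1}-b_n,\qquad \|x_{n+1}-x_n\|\le a_{n+1}-a_n, \tag{9}$$

so $\|x_{n+1}-x_0\|\le a_{n+1}$. Take $z=x_{n+1}$ in Lemma 1, first with $x=x_{n+1}$ and then with $x=x_n$:

$$(1-q_{n+1})\|y_{n+1}-x_{n+1}\|\le\|P^{-1}G(x_{n+1})\|\le(1+q_n)\xi_n+R(x_n,x_{n+1})\le\gamma_{n+1}. \tag{10}$$

The last inequality follows from (8) and (9) if $a_n<a^*$; otherwise $x_{n+1}=x_n$ and $R(x_n,x_{n+1})=0$. Dividing by $1-q_{n+1}$ completes the induction.

By (9), $\|x_m-x_n\|\le a_m-a_n$ for $m\ge n$. Hence $x_n$ converges to a point $x^*$ with $\|x^*-x_n\|\le a^*-a_n$, and $n=0$ gives $x^*\in U[x_0,a^*]$. Since $\gamma_n\le b_n-a_n\to0$, (10) and continuity give $G(x^*)=0$. □

**Remark 2.** We compare this with Theorem 2 of [1], whose conditions are $(C_1)$–$(C_7)$, after correcting evident misprints in subscripts. Condition $(B_1)$ is $(C_1)$, while $(B_3)$ and $(B_5)$ follow from $(C_2)$ and $(C_5)$. The inclusion in $(B_2)$ is $(C_7)$. Continuity follows from $(C_4)$, which reads

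$$\|P^{-1}([x,z;G]-P)\|\le\psi_1(\|x-x_0\|,\|z-x_0\|) \tag{11}$$

and, by (2), makes $G$ Lipschitz on $U[x_0,a^*]$. Three points remain.

(i) Condition $(C_6)$ asks for $s_2\ge s_1$ with $\psi_1(s_1,s_2)<1=\psi_1(s_1,s_1)$. This contradicts monotonicity, so the printed theorem is vacuous if taken literally. We omit the condition.

(ii) Condition $(C_3)$ is the inequality in $(B_4)$ with $[u,x;G]$ in place of $A(x)$, stated for $x,z,u\in\mathbb D\cap U(x_0,\bar a)$. Estimate (30) of [1] applies it to $u=u(x_n)$, which may lie outside that ball. Condition $(B_4)$ is the form used there. We need it only at the iterates, so the printed form suffices whenever their nodes $u(x_n)$ lie in that ball. In general it does not suffice (Example 1).

(iii) In [1], all iterates are placed in the open ball by using $a_n<a^*$ without proof. This inequality holds if $a^*>0$ and $\psi$ is strictly increasing in its second argument. Indeed, some increment $a_{n+1}-a_n$ is then positive, and by (6) each positive increment forces the next to be positive. In that case Theorem 2 gives $\{x_n\}\subset U(x_0,a^*)$. For merely nondecreasing $\psi$, the method can stop at a solution on the boundary (Example 2).

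## 4. Special Cases and Examples

This section is not needed for the proofs above. We first show that Lemma 1 also supplies the numbers $\xi_n$ for the three special cases.

Assume $(B_1)$–$(B_3)$, condition (11) on $\mathbb D$, and $(B_4)$ on the closed ball. Put

$$p_n=\psi(a_n,b_n,\Delta(a_n)),\qquad r_n=\psi_1(\Delta(a_n),b_n).$$

If (7) holds, then at $x=x_n$ the operators $P^{-1}(K-A)$, $P^{-1}(A-P)$ and $P^{-1}(L-P)$ have norms at most $p_n$, $q_n$ and $r_n$. Taking $z=y_n$ in (4) gives

$$\|P^{-1}G(y_n)\|\le p_n(b_n-a_n).$$

Thus $(B_5)$ holds if (6) is formed with $\xi_n=w_np_n(b_n-a_n)$, where $w_n\ge\|WP\|$. The Neumann series gives the following choices. In case 2 we use $W=\big(I+A^{-1}(A-K)+A^{-1}(A-L)\big)A^{-1}$.

| Special case | $w_n$ | Additional requirement |
|---|---|---|
| 1 | $\dfrac{1}{1-p_n-r_n}$ | $p_n+r_n<1$ |
| 2 | $\dfrac{1+p_n+r_n}{(1-q_n)^2}$ | none |
| 3 | $\dfrac{1+q_n}{(1-p_n-q_n)(1-r_n)}$ | $p_n+q_n<1$ and $r_n<1$ |

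The next two examples justify Remark 2. In both, $\mathbb D=\mathbb E=\mathbb R$, $x_0=0$, $T=S$, $\xi_n=0$, $\psi=0$ and $\bar a=2$. Hence $a_n=a^*=b_0$ for $n\ge1$.

**Example 1.** Let $G(x)=4x+4+\max\{x-2,0\}$, $[x,x;G]=4$ and $P=4$. All divided differences lie in $[4,5]$, so we may take $\psi_0=\psi_1=1/4$ and $\Delta(t)=6t+4$. Those with both nodes in $(-2,2)$ equal $4$, so the printed $(C_3)$ holds with $\psi=0$.

Here $u(0)=4$ and $A(0)=9/2$, and we take $b_0=8/9$. Every printed condition other than $(C_6)$ holds. Yet the only zero of $G$ is $-1$, which is outside $U[0,8/9]$.

**Example 2.** Let $G(x)=x-1$, $[x,z;G]=P=1$, $\psi_0=0$, $\Delta(t)=2t+1$ and $b_0=1$. Conditions $(B_1)$–$(B_5)$ hold, and $x_1=x^*=1$ lies on the boundary of $U(x_0,a^*)$.

## 5. Conclusions

Both convergence theorems of [1], with the repairs in Remark 2, follow from inequality (4) by choosing the test point $z$. At a solution, the inequality gives the local error estimate. At the next iterate, it gives both the residual bound and the step bound of the semi-local induction. The convergence radius, the majorizing sequence and the error bounds are those of [1].

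## References

1. Behl, R.; Argyros, I.K.; Alansari, M. Enhancing equation solving: Extending the applicability of Steffensen-type methods. *Mathematics* **2023**, *11*, 4551.
2. Wang, X.; Zhang, T. A family of Steffensen type methods with seventh-order convergence. *Numer. Algorithms* **2013**, *62*, 429–444.
3. Sharma, J.R.; Arora, H. An efficient derivative free iterative method for solving systems of nonlinear equations. *Appl. Anal. Discrete Math.* **2013**, *7*, 390–403.
4. Cordero, A.; Hueso, J.L.; Martínez, E.; Torregrosa, J.R. A new technique to obtain derivative-free optimal iterative methods for solving nonlinear equations. *J. Comput. Appl. Math.* **2013**, *252*, 95–102.
5. Ortega, J.M. The Newton–Kantorovich theorem. *Amer. Math. Monthly* **1968**, *75*, 658–660.
6. Ortega, J.M.; Rheinboldt, W.C. *Iterative Solution of Nonlinear Equations in Several Variables*; Academic Press: New York, NY, USA, 1970.
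7. Ferreira, O.P.; Svaiter, B.F. Kantorovich's theorem on Newton's method. arXiv:1209.5704.
8. Dembo, R.S.; Eisenstat, S.C.; Steihaug, T. Inexact Newton methods. *SIAM J. Numer. Anal.* **1982**, *19*, 400–408.
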